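# On the Complexity of SHAP-Scores over Dependent Features: Tractability via Conditional Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arenas, Barceló, Bertossi and Monet proved that the SHAP-score of a deterministic and decomposable Boolean circuit is computable in polynomial time when the features are independent. We replace independence by a numerical parameter, the *conditional rank*. It is the largest rank of the table of conditional probabilities, taken across the cuts that the gates of the circuit induce on the features. Product distributions are exactly the case of rank one. We show that the SHAP-score can be computed exactly in time polynomial in the size of the input and in the conditional rank. It can also be computed to $b$ bits in time polynomial in the size of the input, in $b$, and in an approximate version of that rank. The algorithm is given neither the rank nor a factorization, and it does not require a structured circuit. It is randomized when the distribution is available only through queries, and deterministic when the distribution is explicit. Its main ingredient is a procedure that divides one tree tensor network by another in time governed by the approximate rank of the quotient.

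The theorem applies to distributions whose dependencies cannot be explained by any hidden variable of bounded size. For instance, it gives an exact polynomial-time algorithm for all deterministic and decomposable circuits under partially exchangeable distributions. We also show that the rank of the distribution itself cannot replace the conditional rank, as the problem is #P-hard when that rank is three.

**Keywords:** Explainable AI, SHAP-score, knowledge compilation, dependent features, tensor networks

## 1. Introduction

**Context.** The SHAP-score (Lundberg and Lee, 2017) explains the decision of a classifier on an entity by dividing it among the features. It is the Shapley value of a game in which a set of features is worth the expected output of the classifier, conditioned on the values that the entity gives to those features. Conditioning is what lets the score account for dependencies in the data. It is also a source of computational difficulty, since each of the exponentially many conditional expectations has its own denominator.

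**Problem studied in the paper.** The main tractability theorem of Arenas et al. (2023) states that the SHAP-score of a deterministic and decomposable circuit is computable in polynomial time under product distributions. They also show that neither assumption on the circuit can be dropped. We study the remaining assumption. Is there one algorithm, correct for every distribution, whose running time grows only polynomially with the amount of dependence that the circuit has to handle?

**Model studied in the paper.** We allow all deterministic and decomposable circuits, with negations anywhere and with no common variable order or variable tree. This includes decision trees, OBDDs, FBDDs and d-DNNFs (Darwiche and Marquis, 2002).

To measure dependence, consider the table that lists the probability of each entity $y$, conditioned on agreement with the explained entity on each set $S$ of features. A gate separates the features below it from the others, and so turns this table into a matrix. The conditional rank is the largest rank of these matrices. The table has exponential size, and a bound on its rank does not provide a factorization. Finding one is the main algorithmic problem.

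**Our results.**

1. *Exact tractability.* The SHAP-score is computable in time polynomial in the input size and the conditional rank (Theorem 3(a)). The theorem of Arenas et al. is the case of rank one.

2. *Tractability at any precision.* For an additive error of $2^{-b}$, it is enough that the table be entrywise close to matrices of small rank (Theorem 3(b)). Both results extend to non-binary features (Theorem 10).

3. *Distributions with an unbounded number of hidden states.* We obtain exact polynomial time under partially exchangeable distributions (Corollary 12). We obtain $b$ bits in polynomial time under mixtures of arbitrarily many product distributions whose log-likelihoods have bounded rank (Corollary 14). For decision trees over $n$ features, we obtain an exact algorithm with running time $2^{O(\sqrt n)}$ times a polynomial under arbitrary mixtures of homogeneous Markov chains (Corollary 15).

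4. *Limits.* The problem is #P-hard for distributions that have rank at most three across every cut (Theorem 16). Moreover, when a distribution and its reciprocal have small rank, the conditional rank bounds from below the state of any bilinear dynamic program, up to a polynomial factor (Proposition 17).

**Related work.** Van den Broeck et al. (2022) show that, under product distributions, computing SHAP-scores is equivalent to computing expectations. Their result covers classifiers that we do not consider, but it keeps the independence assumption. They also prove hardness for empirical distributions and for naive Bayes networks. The latter reduction uses likelihood ratios that are exponential in numbers written in binary. Those probabilities need exponentially many bits in our encoding, so there is no conflict with our bounds.

The closest earlier work is by Marzouk and de la Higuera (2024), who compute SHAP-scores of weighted automata, disjoint DNFs and decision trees under Markov chains. They identify the reciprocal of the marginal probabilities as the main obstacle, and they use the Markov property to build an automaton for it. We show that such a representation can be found automatically whenever a small one exists, even approximately, and that it can be used on unstructured circuits. In general, taking quotients of probabilistic circuits is #P-hard (Vergari et al., 2021).

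Other positive results for dependent features concern different scores: interventional SHAP (Marzouk et al., 2025a,b), asymmetric Shapley values (Companeetz et al., 2026) and do-Shapley values (Witter et al., 2026). The last of these groups coalitions into equivalence classes, as we do in Lemma 11. Recent quadrature methods speed up cases that were already tractable (Mohammadi et al., 2026; Wettenstein et al., 2026).

Our proof builds on several known ideas.

- Without errors, Lemma 5 is essentially the query-learning algorithm for multiplicity word and tree automata (Beimel et al., 2000; Habrard and Oncina, 2006; Marušić and Worrell, 2015), which goes back to Angluin (1987). See also Klivans and Shpilka (2006) and, in numerical analysis, Oseledets and Tyrtyshnikov (2010).
- To tolerate errors we use barycentric spanners (Awerbuch and Kleinberg, 2008) and a determinant argument in the style of DeVore et al. (2013).
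- Shortening weighted lists by Carathéodory's theorem is known as recombination (Litterer and Lyons, 2012). Related sparsification steps are used for total variation distance by Feng et al. (2024) and Bhattacharyya et al. (2026).

**Paper structure.** Section 2 contains the definitions. Section 3 proves the main theorem, and Section 4 extends it to non-binary features. Section 5 bounds the conditional rank of several families of distributions. Section 6 gives the negative results, and Section 7 lists open questions.

## 2. Preliminaries

### 2.1 Entities, distributions and the SHAP-score

Let $X$ be a set of $n\ge2$ binary features. An *entity* over $W\subseteq X$ is a map $W\to\{0,1\}$. We fix a distribution $D$ on the entities over $X$, a feature $x$, and an entity $\mathbf e$ with $D(\mathbf e)>0$, so that all the conditional expectations below exist. For $S\subseteq X$ and a Boolean classifier $M$, let

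$$Z(S):=\Pr_{y\sim D}[\,y_{|S}=\mathbf e_{|S}\,],\qquad \phi(M,S):=\mathbb E_{y\sim D}[\,M(y)\mid y_{|S}=\mathbf e_{|S}\,].$$

The SHAP-score of $x$ is

$$\mathsf{SHAP}_D(M,\mathbf e,x):=\sum_{S\subseteq X\setminus\{x\}}\frac{|S|!\,(n-|S|-1)!}{n!}\big(\phi(M,S\cup\{x\})-\phi(M,S)\big).$$

We write this as $\sum_{S\subseteq X}c(S)\phi(M,S)$. The coefficient $c(S)$ satisfies $0<|c(S)|\le1$, and it depends only on $|S|$ and on whether $x\in S$.

A *scenario* over $W$ is a pair $(S,y)$, where $S\subseteq W$ and $y$ is an entity over $W$ that agrees with $\mathbf e$ on $S$. It can be seen as a word with one of three letters for each feature. The *conditional table* is the function

$$K(S,y):=D(y)/Z(S)\in[0,1]$$

on the scenarios over $X$. Thus

$$\mathsf{SHAP}_D(M,\mathbf e,x)=\sum_{(S,y)}c(S)\,K(S,y)\,M(y).\tag{1}$$

### 2.2 Circuits and conditional rank

Circuits consist of variable, constant, $\neg$-, $\vee$- and $\wedge$-gates, and every gate has a path to the output. The *scope* $\mathsf{var}(g)$ of a gate $g$ is the set of features that occur below it. A circuit is *deterministic* if no entity satisfies two inputs of the same $\vee$-gate. It is *decomposable* if the inputs of each $\wedge$-gate have pairwise disjoint scopes.

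We call a deterministic and decomposable circuit *normal* if its $\vee$- and $\wedge$-gates have two inputs, the two inputs of each $\vee$-gate have the same scope, and the output has scope $X$. Every deterministic and decomposable circuit can be made normal in polynomial time, by splitting gates and inserting tautologies $z\vee\neg z$ (Arenas et al., 2023, Section 3.1.2). We write $|C|$ for the number of gates of a normal circuit, so $n\le|C|$.

A *tensor* is a function $F$ on the words that assign to each feature a letter from an alphabet of size at most three. Examples are $D$, $K$ and $1/Z$. For $W\subseteq X$, arrange $F$ as a matrix whose rows are the words over $W$ and whose columns are the words over $X\setminus W$. Let $\mathrm{rk}_\varepsilon(F,W)$ be the least $R\ge1$ such that this matrix is within $\varepsilon$, entry by entry, of a real matrix of rank at most $R$. This quantity does not change when $W$ is replaced by its complement.

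**Definition 1.** For a normal circuit $C$ and $\varepsilon\ge0$, the *$\varepsilon$-conditional rank* is

$$r_\varepsilon(C,D,\mathbf e):=\max_{g\text{ gate of }C}\mathrm{rk}_\varepsilon(K,\mathsf{var}(g)).$$

The *conditional rank* is $r_0(C,D,\mathbf e)$.

Since $D(y)=K(\emptyset,y)$, we have

$$\mathrm{rk}_\varepsilon(D,W)\le\mathrm{rk}_\varepsilon(K,W).\tag{2}$$

If $D$ is a product distribution, then $K$ is a product of one factor per feature, so $r_0=1$. The converse follows from (2), because every singleton is a scope.

**Example 2.** Let $n$ be even and let $D$ be uniform on the entities with exactly $n/2$ ones. If $|W|=n/2$, then $\mathrm{rk}_0(D,W)=n/2+1$. Hence any hidden variable that makes the two halves conditionally independent has at least that many values. On the other hand, the row of $K$ indexed by $(S,y)$ is determined by the number of ones in $y$ and by the numbers of ones and zeros of $\mathbf e$ on $S$. So $r_0\le(n+1)^3$ for every circuit.

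### 2.3 Tree networks

A *vtree* is a rooted full binary tree whose leaves are the features. We identify each node with the set of leaves below it. A *network* $H$ on a vtree (Hackbusch and Kühn, 2009) assigns to each node $W$ a map $h_W$ from the words over $W$ to some space $\mathbb Q^{m_W}$. At a leaf, this map is given by a table. At a node with children $W_1,W_2$, it is a given bilinear function of $h_{W_1}$ and $h_{W_2}$. At the root we have $m_X=1$, and we write $H=h_X$.

We use three standard facts.

- **(N1)** For a node $W$ and a fixed word $\xi$ over $X\setminus W$, the value $H(\omega\xi)$ is a linear function of $h_W(\omega)$.
- **(N2)** A linear combination or the pointwise product of two networks on the same vtree is a network computable in polynomial time, by taking direct sums or tensor products at each node. Replacing the vectors at a leaf by linear combinations of them applies the same combinations to $H$. In particular, $\sum_\omega H(\omega)\prod_z u_z(\omega(z))$ is computable in polynomial time for any rational functions $u_z$ on letters.
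- **(N3)** The product of all the denominators in the description of $H$ is a common denominator of its values.

### 2.4 Encoding of distributions

We say that $D$ has *precision* $L$ if its values have a common denominator of at most $2^L$. In that case $2^{-L}\le Z(S)\le1$ for every $S$.

A *product query* gives a function $u_z:\{0,1\}\to\mathbb N$ for each feature $z$ and receives

$$\langle D,u\rangle:=\sum_y D(y)\prod_{z\in X}u_z(y(z)).$$

Such queries can be answered in polynomial time for the usual tractable models, including all smooth and decomposable probabilistic circuits. Each value $D(y)$ is obtained with one query.

We call $D$ *explicit* if it is given in one of two forms:

- as a rational linear combination of products of rational functions of single features, or
- as a network on a vtree whose nodes are the nonempty scopes of $C$.

In both cases $L$ denotes the bit length of the description, which is a valid precision. All running times count bit operations.

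## 3. Tractable Computation of the SHAP-Score under Dependence

This section proves our main result.

**Theorem 3.** *There are algorithms with the following guarantees. The input is a normal deterministic and decomposable circuit $C$, an entity $\mathbf e$, a feature $x$ and an integer $L$, together with product queries to a distribution $D$ of precision $L$ with $D(\mathbf e)>0$.*

*(a) The first algorithm computes $\mathsf{SHAP}_D(C,\mathbf e,x)$ exactly, in time polynomial in $|C|$, $L$ and $r_0(C,D,\mathbf e)$.*

*(b) Given also an integer $b\ge1$, the second algorithm computes $\mathsf{SHAP}_D(C,\mathbf e,x)$ within $2^{-b}$, in time polynomial in $|C|$, $L$, $b$ and $r_\varepsilon(C,D,\mathbf e)$. Here $\varepsilon=2^{-c_0(b+L+n|C|)}$ for an absolute constant $c_0$.*

*The algorithms are randomized, and the guarantees hold with probability at least $1-2^{-|C|}$. If $D$ is explicit, they are deterministic.*

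The proof has three parts. Section 3.1 shows how to divide networks. Section 3.2 uses division to construct, for each scope, a network that approximates $K$. Section 3.3 evaluates (1) on the circuit with the help of these networks. Throughout, we write $s:=|C|$.

We use the following notation. A *list* over $W$ is a formal rational combination $\mu$ of words over $W$, and $\|\mu\|_1$ is the sum of the absolute values of its weights. Concatenation of words over disjoint sets extends to a bilinear product $\otimes$ on lists. A tensor extends linearly to lists over $X$.

### 3.1 Dividing networks

**Learning a tensor from counterexamples.** A *$\theta$-checker* for a tensor $F$ is a procedure that receives a network $H$ and either accepts it or returns a word $\omega$ with $|H(\omega)-F(\omega)|>\theta$.

The first lemma is due to Awerbuch and Kleinberg (2008). We include its short proof.

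**Lemma 4.** *Given finitely many rational vectors, one can select among them, in polynomial time, a basis of their span in which all the given vectors have coefficients in $[-2,2]$.*

*Proof.* Fix a set of coordinates that identifies the span with $\mathbb Q^d$, and start from any basis among the vectors. While some vector has a coefficient outside $[-2,2]$, exchange it with the corresponding basis vector. By Cramer's rule, this more than doubles the absolute determinant of the basis. All these determinants are nonzero rationals of polynomial bit length, so there are polynomially many exchanges. ∎

**Lemma 5.** *Let $F$ be a tensor with $|F|\le2$ whose values are rationals of at most $\ell$ bits. Fix a vtree and $\theta\in[0,1]$. Let $R$ be the maximum of $\mathrm{rk}_\varepsilon(F,W)$ over the nodes $W$, where $\varepsilon=\theta^2 2^{-7n^2}$. Given access to the values of $F$ and to a $\theta$-checker, a deterministic algorithm finds an accepted network in time polynomial in $n$, $\ell$ and $R$. It calls the checker at most $n\min(2R,3^n)$ times.*

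*Proof.* Put $B:=3^n$ and $\tau:=\theta B^{-n}$. For every inner node $W$ other than the root, the algorithm keeps a sequence $J_W$ of words over $X\setminus W$, called *tests*. These sequences start empty. Each round builds a network from the current tests. If the network is not accepted, the round adds one test.

*Building the network.* We define, bottom-up, a set $I_W$ of words over $W$ and, for every word $\omega$ over $W$, a list $\alpha_W(\omega)$ supported on $I_W$. At a leaf, $I_W$ contains all the letters and $\alpha_W(\omega)=\omega$.

Let $W\ne X$ have children $W_1,W_2$, and call the words in $I_{W_1}\times I_{W_2}$ its *candidates*. Apply Lemma 4 to the vectors $(F(a\xi))_{\xi\in J_W}$ of the candidates $a$. This selects a set $I_W$ of candidates. It also gives, for every candidate $a$, a list $\rho_W(a)$ supported on $I_W$, with weights in $[-2,2]$, such that

$$F\big((a-\rho_W(a))\otimes\xi\big)=0\quad\text{for all }\xi\in J_W.\tag{3}$$

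At the root, keep all the candidates and let $\rho_X$ be the identity. Extend each $\rho_W$ linearly, and set

$$\alpha_W(\omega_1\omega_2):=\rho_W\big(\alpha_{W_1}(\omega_1)\otimes\alpha_{W_2}(\omega_2)\big),\qquad H(\omega):=F(\alpha_X(\omega)).$$

Then $H$ is a network. For $W\ne X$ we have $|I_W|\le3^{n-1}$, so $\rho_W(a)$ and $a-\rho_W(a)$ both have $1$-norm at most $B$. By induction,

$$\|\alpha_W(\omega)\|_1\le B^{|W|-1}.\tag{4}$$

*Finding a new test.* Suppose that the checker returns a word $\omega$. Write $\omega_W$ for its restriction to $W$, and $\alpha_W$ for $\alpha_W(\omega_W)$. For a word $\xi$ over $X\setminus W$, call the pair $(W,\xi)$ *bad* if

$$\big|F\big((\omega_W-\alpha_W)\otimes\xi\big)\big|>\tau B^{|W|}.$$

The root, paired with the empty word, is bad. No pair at a leaf is bad. At an inner node we have

$$\omega_W-\alpha_W=(\omega_{W_1}-\alpha_{W_1})\otimes\omega_{W_2}+\alpha_{W_1}\otimes(\omega_{W_2}-\alpha_{W_2})+(\mathrm{id}-\rho_W)(\alpha_{W_1}\otimes\alpha_{W_2}).$$

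We claim that, if $(W,\xi)$ is bad, then one of the following holds:

1. $(W_1,\omega_{W_2}\xi)$ is bad;
2. $(W_2,a_1\xi)$ is bad for some $a_1\in I_{W_1}$;
3. $|F((a-\rho_W(a))\otimes\xi)|>\tau$ for some candidate $a$.

Indeed, if all three fail, the identity above and (4) give

$$\big|F\big((\omega_W-\alpha_W)\otimes\xi\big)\big|\le\tau\big(B^{|W_1|}+B^{|W|-1}+B^{|W|-2}\big)\le\tau B^{|W|}.$$

Each condition can be decided with a number of evaluations of $F$ that is polynomial in the sizes of the sets $I_W$. Starting from the root, we follow conditions 1 and 2 downwards until condition 3 holds. This happens at an inner node $W$ other than the root. We append $\xi$ to $J_W$, and we call $a-\rho_W(a)$ the *witness* of this test.

*Bounding the number of tests.* By (3), a new test differs from the earlier tests at the same node. Hence $|J_W|\le B$.

Suppose that some $J_W$ reaches length $2R$, with tests $\xi_1,\dots,\xi_{2R}$ and witnesses $v_1,\dots,v_{2R}$. Consider the matrix with entries $A_{ij}:=F(v_i\otimes\xi_j)$. By (3), $A_{ij}=0$ for $j<i$. By condition 3, $|A_{ii}|>\tau$. Therefore

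$$|\det A|>\tau^{2R}.$$

Since $\|v_i\|_1\le B$, the entries of $A$ have absolute value at most $2B$, and $A$ is entrywise within $B\varepsilon$ of a matrix of rank at most $R$. The order of $A$ is $2R\le B$. So its $R$ largest singular values are at most $2B^2$, and the other $R$ are at most $B^2\varepsilon$. Thus

$$|\det A|\le(2B^4\varepsilon)^R\le\tau^{2R},$$

where the last step uses $2\cdot3^{2n^2+4n}\le2^{7n^2}$ for $n\ge2$. This is a contradiction.

Hence every $J_W$ has fewer than $2R$ tests, which bounds the number of rounds. It also gives $|I_W|\le\max(3,2R)$ for $W\ne X$. The coefficients of each network are values of $F$ or solutions of linear systems whose entries are values of $F$. So each round takes time polynomial in $n$, $\ell$ and $R$. ∎

**A checker for quotients.** We cannot sum over a quotient of networks directly. However, we can multiply a proposed quotient by the denominator and sum the squares of the residuals.

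**Lemma 6.** *Let $P,Q$ be networks on the same vtree, with $2^{-\ell}\le Q\le2$ and $|P/Q|\le2$ everywhere, and let $\eta\in[0,1]$ be rational. One can deterministically compute a network $H$ with $|H-P/Q|\le\eta$ everywhere. The time is polynomial in the size of the input, in $\ell$, and in the maximum of $\mathrm{rk}_\varepsilon(P/Q,W)$ over the nodes $W$, where $\varepsilon=\eta^2 2^{-2\ell-9n^2}$.*

*Proof.* We apply Lemma 5 to $F=P/Q$, whose values are computable in polynomial time. Given $H$, the checker uses (N2) to compute

$$\sum_\omega\big(H(\omega)Q(\omega)-P(\omega)\big)^2.$$

It accepts if this sum is at most $\eta^2 2^{-2\ell}$. In that case $|H-P/Q|\le\eta$ everywhere.

Otherwise it fixes the letters one at a time, each time choosing a letter that retains at least a third of the sum. The resulting word satisfies $|HQ-P|>\eta2^{-\ell}3^{-n/2}$, and hence

$$|H-P/Q|>\theta:=\eta2^{-\ell-n-1}.$$

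This is a $\theta$-checker, and $\theta^2 2^{-7n^2}\ge\varepsilon$. ∎

### 3.2 Constructing networks for the conditional table

The circuit need not respect any single vtree. We show that each scope nevertheless belongs to a vtree on which $K$ has small rank.

**Lemma 7.** *For every nonempty scope $A$, one can construct in polynomial time a vtree that has $A$ as a node and in which every node is a scope or the complement of a scope. Moreover, every scope with at least two features is a disjoint union of two nonempty scopes.*

*Proof.* Let $W$ be a scope with $|W|\ge2$, and take a lowest gate with that scope. Since $C$ is normal, it is an $\wedge$-gate whose inputs have nonempty scopes. These scopes partition $W$, which proves the second claim.

Now let $W=X\setminus\mathsf{var}(g)$ have at least two features, and suppose that it is not a scope. Then $\mathsf{var}(g)\neq X$. On a path from $g$ to the output, let $g'$ be the first gate with a larger scope. It is an $\wedge$-gate, and its other input has a nonempty scope $A'$. So $W$ is the disjoint union of $A'$ and $X\setminus\mathsf{var}(g')$. The second set is nonempty because $W$ is not a scope.

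To build the vtree, split $X$ into $A$ and $X\setminus A$, unless $A=X$. Then apply the two splitting rules recursively. ∎

**Lemma 8.** *Let $\eta\in[0,1]$ be rational. One can compute, for every nonempty scope $A$, a network $H_A$ that has $A$ as a node and satisfies $|H_A-K|\le\eta$ everywhere. The time is polynomial in $s$, $L$, the bit length of $\eta$, and $r_\varepsilon(C,D,\mathbf e)$, where $\varepsilon=\eta^4 2^{-O(L+ns)}$. The procedure succeeds with probability at least $1-2^{-s}$, and it is deterministic if $D$ is explicit.*

*Proof.* Fix $A$ and take the vtree of Lemma 7. If $D$ is given as a network, take its vtree instead. At every node $W$ and for every $\varepsilon'$, we have $\mathrm{rk}_{\varepsilon'}(K,W)\le r_{\varepsilon'}(C,D,\mathbf e)$. Put

$$\varepsilon_1:=(\eta/2)^2\,2^{-2(L+1)-9n^2},\qquad\delta:=\varepsilon_1 2^{-n-L-3}.$$

*A network for the distribution.* We first find a network $\widetilde D$ with $|\widetilde D-D|\le\delta$. If $D$ is explicit we take $\widetilde D=D$, noting that a combination of $m$ products is a network of dimension $m$ on any vtree.

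Otherwise we apply Lemma 5 to $F=D$ with the following checker. Let $N:=64^s$. Given $H$, put $E:=H-D$ and draw all the values $u_z(0),u_z(1)$ independently and uniformly from $\{1,\dots,N\}$. Compute $\langle E,u\rangle$ using (N2) and a product query. Accept if $|\langle E,u\rangle|\le\delta2^{-n}$.

If $H$ is not accepted, replace the functions $u_z$ one at a time by indicators of single values. At each step, one of the two choices retains at least a fraction $1/(2N)$ of the absolute value. This yields an entity $y$ with $|E(y)|>\theta:=\delta(4N)^{-n}$. So we have a $\theta$-checker. Since $\theta^2 2^{-7n^2}\ge\delta^2 2^{-23ns}$, inequality (2) shows that Lemma 5 runs within the stated time for $\varepsilon:=\delta^2 2^{-23ns}$.

We next bound the probability of accepting a network with $\max|E|>\delta$. Let $y^*$ maximize $|E|$. Start from the indicators of the values $y^*(z)$, and replace them by the random functions $u_z$ one at a time. If the current value is $\gamma\ne0$, the next value is $\gamma\,u_z(y^*(z))$ plus a term that does not depend on $u_z(y^*(z))$. The $N$ possible results are spaced $|\gamma|$ apart, so at most one of them has absolute value below $|\gamma|/2$. Hence, with probability at least $1-n/N$,

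$$|\langle E,u\rangle|\ge2^{-n}\max|E|>\delta2^{-n}.$$

Over all the scopes there are at most $sn3^n$ calls to the checker. The total probability of error is therefore at most $s^3 3^s/64^s\le2^{-s}$.

*Dividing.* By (N2), changing the leaves of $\widetilde D$ gives networks for the following tensors on scenarios:

$$P(S,y):=\widetilde D(y),\qquad Q(S,y):=\sum_{y':\ y'_{|S}=\mathbf e_{|S}}\widetilde D(y').$$

We have $|Q-Z|\le2^n\delta\le2^{-L-1}$, so $2^{-L-1}\le Q\le2$. Using $D=KZ$ and $K\le1$, we get

$$\Big|\frac PQ-K\Big|\le\frac{|P-D|+K\,|Z-Q|}{Q}\le2^{n+L+2}\delta=\frac{\varepsilon_1}2.$$

It follows that $|P/Q|\le2$ and that

$$\mathrm{rk}_{\varepsilon_1}(P/Q,W)\le\mathrm{rk}_{\varepsilon_1/2}(K,W)\le r_\varepsilon(C,D,\mathbf e)$$

at every node. Apply Lemma 6 with $\ell=L+1$ and accuracy $\eta/2$. Its output $H_A$ satisfies $|H_A-K|\le\eta/2+\varepsilon_1/2\le\eta$. ∎

### 3.3 Evaluating the circuit

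The networks $H_A$ live on different vtrees, so we do not combine them with one another. Instead, we pass lists of scenarios from gate to gate, and we use $H_A$ only to shorten the lists over $A$.

For a list $\mu$ of scenarios over $A$, define the seminorm

$$\|\mu\|_A:=\max_\xi\big|(cK)(\mu\otimes\xi)\big|,$$

where $\xi$ ranges over the scenarios over $X\setminus A$ and $cK$ is the tensor $(S,y)\mapsto c(S)K(S,y)$. Since $|cK|\le1$, we have $\|\mu\|_A\le\|\mu\|_1$. If $\nu$ is a list over a set $A'$ disjoint from $A$, then expanding $\nu$ gives

$$\|\mu\otimes\nu\|_{A\cup A'}\le\|\mu\|_A\,\|\nu\|_1.\tag{5}$$

**Lemma 9.** *Let $\eta>0$ be rational, and let $H_A$ be a network with $|H_A-K|\le\eta/2$ that has dimension $m_A$ at the node $A$. Put $k:=4(n+1)(m_A+1)$. From a list $\mu$ over $A$, one can compute in polynomial time a list $\mu'$ with at most $k$ entries, whose weights are integer multiples of $\eta/k$, such that*

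$$\|\mu'\|_1\le\|\mu\|_1\qquad\text{and}\qquad\|\mu-\mu'\|_A\le\eta\,(\|\mu\|_1+1).$$

*Proof.* Group the entries $(S,y)$ of $\mu$ by the sign of their weight, by $|S|$, and by whether $x\in S$. There are at most $4(n+1)$ groups. Let $h_A$ be the map of $H_A$ at the node $A$.

By Carathéodory's theorem, each group can be replaced by at most $m_A+1$ of its entries, with new weights of the same sign, so that the weighted sum of the vectors $(1,h_A(S,y))$ is unchanged. The new weights are a basic feasible solution of a linear program, so they can be found in polynomial time. Let $\mu''$ be the resulting list. The first coordinate ensures that $\|\mu''\|_1=\|\mu\|_1$.

Fix a scenario $\xi=(T,y')$ over $X\setminus A$. The coefficient $c(S\cup T)$ is constant on each group. By (N1), it follows that $(cH_A)((\mu-\mu'')\otimes\xi)=0$. Hence

$$\|\mu-\mu''\|_A\le\tfrac\eta2\,\|\mu-\mu''\|_1\le\eta\|\mu\|_1.$$

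Finally, round the weights of $\mu''$ towards zero to multiples of $\eta/k$. This does not increase the $1$-norm, and it changes the list by at most $\eta$ in $1$-norm. ∎

**Proof of Theorem 3.** For a gate $g$, let $\mu_g$ be the sum of all the scenarios $(S,y)$ over $\mathsf{var}(g)$ such that $y$ satisfies $g$. For a scope $A$, let $\mathbf 1_A$ be the sum of all the scenarios over $A$. By (1), the SHAP-score is $(cK)(\mu_{\mathrm{out}})$, where $\mathrm{out}$ is the output gate. Since $C$ is normal, deterministic and decomposable,

$$\mu_{g_1\vee g_2}=\mu_{g_1}+\mu_{g_2},\qquad\mu_{g_1\wedge g_2}=\mu_{g_1}\otimes\mu_{g_2},\qquad\mu_{\neg g}=\mathbf 1_{\mathsf{var}(g)}-\mu_g.$$

By Lemma 7, if $|A|\ge2$ then $\mathbf 1_A=\mathbf 1_{A_1}\otimes\mathbf 1_{A_2}$ for two smaller scopes $A_1,A_2$.

Number all these lists as $\mu_1,\mu_2,\dots$ so that operands come first. There are at most $2s$ of them. Let $A_i$ be the scope of $\mu_i$, and let $a_i:=|A_i|$. Note that $\|\mu_i\|_1\le3^{a_i}$.

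*Part (b).* Put $\eta:=2^{-b}3^{-2ns}$. The algorithm is as follows.

1. Apply Lemma 8 with accuracy $\eta/2$.
2. For $i=1,2,\dots$, compute a list $\widetilde\mu_i$. If $a_i\le1$, compute $\widetilde\mu_i=\mu_i$ directly. Otherwise apply the operation that defines $\mu_i$ to the lists already computed, and shorten the result with Lemma 9.
3. Return $(cK)(\widetilde\mu_{\mathrm{out}})$. Each value of $K$ needed here is obtained from two product queries.

We prove by induction that

$$\|\widetilde\mu_i\|_1\le3^{ia_i}\qquad\text{and}\qquad\|\widetilde\mu_i-\mu_i\|_{A_i}\le\eta\,3^{ia_i}.\tag{6}$$

This is clear if $a_i\le1$. Otherwise put $\Lambda:=3^{(i-1)a_i}$. Before shortening, the list has $1$-norm at most $2\Lambda$ and error at most $2\eta\Lambda$. For a sum or a difference, this is the triangle inequality. For a product $\mu_j\otimes\mu_l$, it follows from $a_j+a_l=a_i$, from (5), and from the identity

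$$\widetilde\mu_j\otimes\widetilde\mu_l-\mu_j\otimes\mu_l=(\widetilde\mu_j-\mu_j)\otimes\widetilde\mu_l+\mu_j\otimes(\widetilde\mu_l-\mu_l).$$

Shortening does not increase the $1$-norm, and it adds at most $\eta(2\Lambda+1)\le3\eta\Lambda$ to the error. As $a_i\ge2$, we have $5\Lambda\le3^{ia_i}$. This proves (6).

At the output, (6) bounds the error of the returned value by $\eta3^{2ns}=2^{-b}$. By Lemma 9 and (6), all the lists have polynomially many entries, with weights of polynomial bit length. The rank required by Lemma 8 is taken at accuracy $\eta^4 2^{-O(L+ns)}=2^{-O(b+L+ns)}$. This proves (b).

*Part (a).* Apply Lemma 8 with accuracy $0$. This takes time polynomial in $s$, $L$ and $r_0(C,D,\mathbf e)$, and every $H_A$ equals $K$. By (N3), we obtain a common denominator $\Delta$ of the values of $K$, of polynomial bit length. By (1), the SHAP-score is an integer multiple of $1/(n!\,\Delta)$.

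Take the least $b$ with $2^b>2\,n!\,\Delta$. Run steps 2 and 3 with this $b$ and the exact networks, and round the result to the nearest multiple of $1/(n!\,\Delta)$. This gives the exact score. ∎

## 4. Extension to Non-Binary Features

In this section only, each feature has a finite domain of size at most $q\ge2$. Variable gates test equalities $z=v$, as in Arenas et al. (2023, Section 4). Scenarios, product queries and conditional rank are defined as before.

**Theorem 10.** *Theorem 3 holds for non-binary features, with running times that are also polynomial in $q$, and with $\varepsilon=2^{-c_0(b+L+n|C|\log_2q)}$ in part (b).*

*Proof.* Entities now have at most $q$ letters per feature, and scenarios have at most $q+1$. The alphabet size was used only in the following estimates.

- In Lemma 5, take $B=(q+1)^n$. We still have $B\ge3$ and $1+2(q+1)^{n-1}\le B$.
- In Lemma 6, each chosen letter retains at least a fraction $1/(q+1)$ of the sum.
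- In Lemma 8, take $N=64^s(q+1)^n$. Each chosen indicator retains at least a fraction $1/(qN)$ of the value, and $Q$ is a sum of at most $q^n$ values of $\widetilde D$.
- In the proof of Theorem 3, replace the base $3$ by $q+1$ in the definitions of $\eta$ and $\Lambda$ and in (6).

Adjusting the tolerances accordingly multiplies by $O(\log q)$ the terms of their exponents that depend on $n$ and $s$. ∎

## 5. Distributions of Small Conditional Rank

With Theorem 3, proving tractability only requires bounding a rank, and the bound need not be constructive. All the algorithms in this section are deterministic.

Call two sets $S,S'\subseteq W$ *equivalent* if $Z(S\cup T)/Z(S'\cup T)$ is the same for all $T\subseteq X\setminus W$.

**Lemma 11.** *For every $W$ and $\varepsilon\ge0$, we have $\mathrm{rk}_\varepsilon(K,W)\le\mathrm{rk}_0(D,W)\cdot\mathrm{rk}_\varepsilon(1/Z,W)$. Moreover, $\mathrm{rk}_0(1/Z,W)$ is at most the number of equivalence classes of subsets of $W$.*

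*Proof.* After rows and columns are repeated as needed, the matrix of $K$ is the entrywise product of the matrices of $D$ and $1/Z$. Rank is submultiplicative under entrywise products, and multiplying by $D\le1$ does not increase errors. For the second claim, equivalent sets index proportional rows of $1/Z$. ∎

**Partially exchangeable distributions.** Partition $X$ into groups $X_0,X_1,\dots,X_t$. The features of $X_0$ have arbitrary rational probabilities, and they are independent of each other and of the remaining features. The probability of an assignment to the remaining features is an arbitrary function of the numbers of ones in $X_1,\dots,X_t$. This function is given as a table with $\Gamma:=\prod_{i=1}^t(|X_i|+1)$ rational entries.

The case $t=0$ gives the product distributions. The case $t=1$ already includes Example 2, Pólya urns and Curie–Weiss models with rational weights.

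**Corollary 12.** *Given a deterministic and decomposable circuit and a distribution of this form, the SHAP-score can be computed exactly in polynomial time.*

*Proof.* Make the circuit normal and fix any $W$. Rows of $D$ with the same numbers of ones in $X_1,\dots,X_t$ are multiples of a single vector, so $\mathrm{rk}_0(D,W)\le\Gamma$. Two subsets of $W$ are equivalent if, within each $X_i$ with $i\ge1$, they contain the same numbers of ones and of zeros of $\mathbf e$. This gives at most $\Gamma^2$ classes, so $r_0\le\Gamma^3$ by Lemma 11.

By Vandermonde interpolation, the table is a rational combination of the $\Gamma$ functions $(k_1,\dots,k_t)\mapsto\prod_i\lambda_i^{k_i}$ with $\lambda_i\in\{1,\dots,|X_i|+1\}$. Each of these is a product of functions of single features. So $D$ can be made explicit in polynomial time, and Theorem 3(a) applies. ∎

**Hidden variables with many values.** The next bound is exponential only in the dimension of the log-likelihoods. It is linear in the number of hidden values.

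**Lemma 13.** *Let $D$ have precision $L$. Suppose that $W$ and $X\setminus W$ are conditionally independent given a hidden variable with values $1,\dots,m$. For $S\subseteq W$, let*

$$v(S):=\big(\ln\Pr[\,y_{|S}=\mathbf e_{|S}\mid j\,]\big)_{j\le m}.$$

*Suppose that these vectors lie in $[-L,0]^m$ and in a union of $\kappa$ affine subspaces of dimension at most $t$. Then, for every integer $p\ge0$,*

$$\mathrm{rk}_{2^{-p}}(K,W)\le m\,\kappa\,\big((8L+1)(p+L+3)\big)^t.$$

*Proof.* We have $\mathrm{rk}_0(D,W)\le m$, so by Lemma 11 it suffices to treat $1/Z$. In each subspace, choose a maximal family of vectors $v(S)$ at pairwise $\ell_\infty$-distance more than $1/4$, and call them *centers*. Comparing volumes within the subspace shows that it has at most $(8L+1)^t$ centers. Assign every $S$ to a center $v(S_0)$ in its subspace such that $w:=v(S)-v(S_0)$ satisfies $\|w\|_\infty\le1/4$.

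Fix $S_0$ and $T\subseteq X\setminus W$. By conditional independence, there are numbers $\beta_j\ge0$ that depend only on $S_0$ and $T$, have sum $Z(S_0\cup T)$, and satisfy $Z(S\cup T)=\sum_j\beta_j\exp(w_j)$. Consider

$$f(\zeta):=\Big(\sum_j\beta_j\exp(\zeta w_j)\Big)^{-1}.$$

For complex $|\zeta|\le2$, we have $|\exp(\zeta w_j)-1|\le\exp(1/2)-1<2/3$. So $f$ is holomorphic on this disc, with $|f|\le3/Z(S_0\cup T)\le3\cdot2^L$.

The $i$-th Taylor coefficient of $f$ is a homogeneous polynomial of degree $i$ in $w$. By Cauchy's estimate, its absolute value is at most $3\cdot2^{L-i}$. Truncating after degree $d:=p+L+2$ therefore approximates $f(1)=1/Z(S\cup T)$ within $2^{-p}$.

Polynomials of degree at most $d$ on a space of dimension $t$ form a space of dimension at most $(d+1)^t$. So the rows assigned to one center are within $2^{-p}$ of a matrix of at most that rank. Summing over the centers proves the lemma. ∎

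**Corollary 14.** *Let $D$ be a mixture of any number of product distributions, given with $L$ bits. Let $a_{j,z}>0$ be the probability that component $j$ gives the value $\mathbf e(z)$ to the feature $z$. Suppose that the matrix $(\ln a_{j,z})$ has rank at most $t$ after $h$ of its columns are deleted. Then, for every deterministic and decomposable circuit, the SHAP-score can be computed within $2^{-b}$ in time $2^{O(h)}(|C|+L+b)^{O(t+1)}$, where $C$ is its normal form.*

*Proof.* Apply Lemma 13 to every scope, with the component as the hidden variable. The vector $v(S)$ is the sum of the columns indexed by $S$. It lies in $[-L,0]^m$ and in one of $2^h$ translates of a space of dimension at most $t$. Since $m\le L$, Theorem 3(b) gives the bound. ∎

The algorithm does not need to know $t$ or the deleted columns. For an example, let a hidden severity level $j\in\{1,\dots,m\}$ have an arbitrary prior, and let symptom $z$ be absent with probability $q_z^{\,j}$, where $0<q_z<1$. The columns of the symptoms absent in $\mathbf e$ are all proportional to $(1,\dots,m)$. So, for entities with $O(\log n)$ present symptoms, the running time is polynomial even when $m$ grows with the input.

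**Mixtures of Markov chains.** Theorem 3 is also useful when the rank is superpolynomial.

**Corollary 15.** *Let $D$ be a mixture of any number of time-homogeneous Markov chains on $x_1,\dots,x_n$, with rational parameters. The SHAP-score of a decision tree under $D$ can be computed exactly in time $2^{O(\sqrt n)}$ times a polynomial in the input size.*

*Proof.* We may assume that the tree has an accepting path. Write it as the disjunction of its accepting paths. Write each path as a conjunction in the order $x_1,\dots,x_n$, using $x_i\vee\neg x_i$ for untested features. This is a normal circuit whose scopes are the singletons and the prefixes.

A mixture of $m$ chains is a network of dimension at most $2m$ on the corresponding vtree, with coordinates indexed by the component and the last value. So $D$ is explicit, and $\mathrm{rk}_0(D,W)\le2m$ for every prefix $W$. At a singleton, the matrix of $K$ has only three rows.

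Let $S=\{x_{i_1},\dots,x_{i_k}\}$ be a nonempty subset of a prefix, with $i_1<\dots<i_k$. By the Markov property and homogeneity, the row $T\mapsto Z(S\cup T)$ is determined by $i_1$, by $i_k$, and by the multiset of triples

$$\big(i_{l+1}-i_l,\ \mathbf e(x_{i_l}),\ \mathbf e(x_{i_{l+1}})\big),\qquad 1\le l<k.$$

For each of the four pairs of values, the gaps form a partition of an integer smaller than $n$. There are $2^{O(\sqrt n)}$ such partitions. Lemma 11 gives $r_0\le m\,2^{O(\sqrt n)}$, and Theorem 3(a) applies. ∎

For a single chain, homogeneous or not, the index $i_k$ alone determines the equivalence class of $S$. Then $r_0=O(n)$, which recovers the result of Marzouk and de la Higuera (2024) for decision trees.

## 6. Limits on Tractability

By (2), the conditional rank is at least the rank of the distribution. We first show that it cannot be replaced by this smaller parameter, even in part (b) of Theorem 3.

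**Theorem 16.** *Computing the SHAP-score within $2^{-2n-1}$ is #P-hard under Turing reductions. This holds even if the classifier is a single feature and $D$ is an explicit distribution with $\mathrm{rk}_0(D,W)\le3$ for every $W\subseteq X$.*

*Proof.* We reduce from #SubsetSum: given positive integers $a_1,\dots,a_m,\sigma$, count the sets $S$ with $\sum_{i\in S}a_i=\sigma$. We may assume that all the solutions have a known size $k$. To enforce this, add a sufficiently large number to every $a_i$, add $k$ times that number to $\sigma$, and sum the resulting counts over $k$.

Use the features $x_0,\dots,x_m$, so that $n=m+1$. Put

$$U:=\Big(\sigma+\sum_ia_i\Big)^2,\qquad\delta:=2^{-2m-4},\qquad\gamma:=\frac{\delta^2}{mU}.$$

Let $P$ be the product distribution on $y\in\{0,1\}^m$ in which every coordinate is $1$ with probability $\gamma$. Writing the value of $x_0$ first, define $D$, up to a common normalizing factor, by

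$$D(1,y)\propto\delta\,P(y),\qquad D(0,y)\propto(a\cdot y-\sigma)^2\,P(y).$$

Expanding the square writes $D$ as a combination of $O(m^2)$ products, and it also gives the normalizing factor.

Consider any cut, with $x_0$ on the side of the rows. Let $y'$ be the assignment on the side of the columns, and let $a'$ and $P'$ be the corresponding parts of $a$ and $P$. Every row is a combination of $P'(y')$, $P'(y')(a'\cdot y')$ and $P'(y')(a'\cdot y')^2$. So the rank is at most three.

Let $\mathbf e$ be the all-ones entity, and let $M=x_0$. For $S\subseteq\{x_1,\dots,x_m\}$, we have $\phi(M,S\cup\{x_0\})=1$ and

$$\phi(M,S)=\frac{\delta}{\delta+E_S},\qquad E_S:=\mathbb E_P\big[(a\cdot y-\sigma)^2\mid y_{|S}=\mathbf e_{|S}\big].$$

With probability at least $1-m\gamma$, all the coordinates outside $S$ are $0$. If $S$ is a solution, then $E_S\le m\gamma U=\delta^2$, so $\phi(M,S)\ge1-\delta$. Otherwise $E_S\ge1-m\gamma\ge1/2$, so $\phi(M,S)\le2\delta$.

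The Shapley weights sum to one. Hence $1-\mathsf{SHAP}_D(M,\mathbf e,x_0)$ is within $2\delta=4^{-m}/8$ of the number of solutions multiplied by

$$\frac{k!\,(m-k)!}{(m+1)!}\ge4^{-m}.$$

An approximation within $2^{-2n-1}=4^{-m}/8$ therefore determines the number of solutions by rounding. ∎

We next compare the conditional rank with the state that a dynamic program must keep. Fix $D$, $\mathbf e$ and $x$. A *summary of dimension $d$* for $W$ assigns a vector $u(f)\in\mathbb R^d$ to each Boolean function $f$ over $W$, and a vector $u'(g)\in\mathbb R^d$ to each Boolean function $g$ over $X\setminus W$, so that

$$\mathsf{SHAP}_D(f\wedge g,\mathbf e,x)=u(f)\cdot u'(g).$$

Under product distributions, the values stored at a gate by the algorithm of Arenas et al. give a summary of dimension $O(n)$. So do the expectations queried by the reduction of Van den Broeck et al.

**Proposition 17.** *If $D$ is positive on all entities, then every summary for $W$ has dimension*

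$$d\ \ge\ \frac{\mathrm{rk}_0(K,W)}{n\cdot\mathrm{rk}_0(D,W)\cdot\mathrm{rk}_0(1/D,W)}.$$

*Proof.* Let $w(y)$ be the SHAP-score of the classifier that accepts only $y$, and let $Y$ be the set of features on which $y$ agrees with $\mathbf e$. By (1),

$$\frac{w(y)}{D(y)}=\sum_{S\subseteq Y}\frac{c(S)}{Z(S)}.$$

In particular, $w$ is not identically zero. Taking $f$ and $g$ to be indicators of single entities shows that $\mathrm{rk}_0(w,W)\le d$.

Summation over subsets acts on the rows and on the columns separately, and it is invertible by Möbius inversion. Hence

$$\mathrm{rk}_0(c/Z,W)=\mathrm{rk}_0(w/D,W)\le d\cdot\mathrm{rk}_0(1/D,W).$$

On the side of the cut that does not contain $x$, the tensor $1/c$ depends only on a cardinality between $0$ and $n-1$. So $\mathrm{rk}_0(1/c,W)\le n$, and therefore $\mathrm{rk}_0(1/Z,W)\le n\,d\cdot\mathrm{rk}_0(1/D,W)$. Lemma 11 completes the proof. ∎

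For instance, let $D$ be a positive Markov network on $X$, and suppose that in each scope only $O(\log n)$ features have a neighbor outside the scope. Then $D$ and $1/D$ have polynomial rank at every gate. In this setting, if summaries of polynomial dimension exist at all the gates, then the algorithm of Theorem 3(a) runs in polynomial time.

## 7. Final Remarks

Independence can be replaced in the theorem of Arenas et al. by a polynomial bound on the conditional rank, with no further restriction on the circuit and no loss of exactness. We have not optimized the degree of the polynomial. For product distributions, their direct algorithm remains the better choice.

Several questions are left open. First, the conditional rank depends on the normal circuit chosen to represent the classifier, so it would be useful to have compilers that keep it small. Second, randomness is used only to compare a network with a distribution given by queries, and we do not know how to remove it. Third, part (b) of Theorem 3 gives an additive guarantee, so it does not decide whether two scores are equal. Finally, Proposition 17 applies only to algorithms that use summaries. It would be interesting to find a natural family of distributions whose approximate conditional rank is superpolynomial and under which the SHAP-score is nevertheless tractable for all deterministic and decomposable circuits.
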